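# A Short Proof of Oracle Inequalities for Smoothing Splines

Claude

*Autonomous unpublished manuscript*

Cao and Golubev obtained oracle inequalities for smoothing splines tuned by unbiased risk estimation and by generalized cross validation. We give a short elementary proof of both inequalities, with explicit constants. The stochastic remainder is dominated by two log-likelihood ratios, one for a shift of the noise and one for a change of its scale. A first-passage argument bounds the supremum of each. No chaining, slicing, or concentration inequality is needed.

Key words: smoothing spline, oracle inequality, unbiased risk estimation, generalized cross validation, likelihood ratio, maximal inequality.

2020 Mathematics Subject Classification: Primary 62G08; secondary 60E15, 62G05.

## 1. Introduction and Main Results

A smoothing spline trades fidelity to the data against roughness through a single parameter, which in practice is chosen from the same data (see [8] and [16] for background). This paper concerns the cost of that choice in the regression model

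$$Y_i=f(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here the $X_i\in[0,1]$ are distinct and nonrandom, $\sigma>0$, and the $\varepsilon_i$ are independent standard Gaussian variables. Fix $m\ge1$ and let $n\ge\max(m,2)$. The smoothing spline with parameter $\alpha>0$ is

$$\hat f_\alpha=\arg\min_g\Big\{\frac1n\sum_{i=1}^n[Y_i-g(X_i)]^2+\alpha\int_0^1[g^{(m)}(x)]^2\,dx\Big\}. \tag{2}$$

Its values at the design points form a vector $S_\alpha\mathbf Y$, where $\mathbf Y=(Y_1,\dots,Y_n)^\top$ and $S_\alpha$ is a nonrandom matrix. The risk of an estimator $\hat f$ is

$$R(\hat f,f)=\mathbf E\,\frac1n\sum_{i=1}^n[\hat f(X_i)-f(X_i)]^2 .$$

When $\sigma$ is known, unbiased risk estimation [12] selects

$$\hat\alpha=\arg\min_\alpha\big\{\|\mathbf Y-S_\alpha\mathbf Y\|^2+2\sigma^2\operatorname{tr}(S_\alpha)\big\}. \tag{3}$$

When $\sigma$ is unknown, one can use generalized cross validation [5]. As in [3], we restrict it to the set $\mathcal A=\{\alpha:\operatorname{tr}(S_\alpha)\le\sqrt n\}$, assumed nonempty:

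$$\hat\alpha_G=\arg\min_{\alpha\in\mathcal A}\frac{\|\mathbf Y-S_\alpha\mathbf Y\|^2}{[1-\operatorname{tr}(S_\alpha)/n]^2}. \tag{4}$$

To ensure that the minima are attained, we let $\alpha$ range over $[0,\infty]$ and define $S_0$ and $S_\infty$ by continuity. Any measurable choice of minimizer is allowed.

The following statements are Theorems 1 and 2 of Cao and Golubev [3], with numerical values in place of their unspecified constant.

**Theorem 1.** *For every $f$ and every $\gamma\in(0,1)$,*

$$R(\hat f_{\hat\alpha},f)\le\frac1{1-\gamma}\Big\{\inf_\alpha R(\hat f_\alpha,f)+\frac{6\sigma^2}{n\gamma}\Big\}. \tag{5}$$

**Theorem 2.** *For every $f$ and every $\gamma\in(0,1)$,*

$$R(\hat f_{\hat\alpha_G},f)\le\frac1{1-\gamma}\Big\{\Big(1-\frac1{\sqrt n}\Big)^{-2}\inf_{\alpha\in\mathcal A}R(\hat f_\alpha,f)+\frac{20\sigma^2}{n\gamma}\Big\}. \tag{6}$$

**Remark 1.** We do not claim that 6 and 20 are optimal. Simulations reported in [3] suggest that 3 suffices, but that value is proved neither there nor here.

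**Remark 2.** The proofs use only two properties of the matrices $S_\alpha$: they share an orthonormal eigenbasis, and their eigenvalues lie in $[0,1]$ and are continuous and nonincreasing in $\alpha$. Both theorems therefore hold for every such family, for instance for ridge regression.

Results of this type go back to Kneip's work on ordered linear smoothers [9]. Li [11] had earlier proved asymptotic optimality in ridge regression. For polynomial fitting, martingale methods are available [2]. For splines, the proofs of (5) known to us have three stages: an exponential bound for increments, chaining on sets of bounded variance, and a summation over slices of the parameter set. This is the scheme of [3] and of the reworking of Kneip's argument by Künzel, Pollard, and Yang [10]. It also underlies the related results in [1], [4], and [7].

We replace all three stages by Lemma 1, which has a direct proof of a few lines. The lemma says that Ville's inequality [15] holds for a monotone family of likelihood ratios, even when they do not form a martingale. It is a special case of the maximal inequality for demimartingales of Newman and Wright [14] (see Remark 3). For a recent use of that inequality in hypothesis testing, see [13]. What appears to be new is the observation, in Lemma 3, that the whole remainder in the oracle inequality is dominated by two such families.

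From [3] we keep two elementary devices. One is to spend a fraction $\gamma$ of the loss on absorbing the noise. The other is to compare (4) with (3) through a lower bound on the residual sum of squares. No probabilistic result from the cited papers is used.

## 2. Proofs

### 2.1. Preliminaries

We work in the usual Demmler–Reinsch coordinates [6]. The minimum of $n\int_0^1[g^{(m)}(x)]^2dx$ over functions $g$ with prescribed values $\mathbf g\in\mathbb R^n$ at the design points is a nonnegative quadratic form $\mathbf g^\top K\mathbf g$. Hence (2) amounts to minimizing $\|\mathbf Y-\mathbf g\|^2+\alpha\,\mathbf g^\top K\mathbf g$, and $S_\alpha=(I+\alpha K)^{-1}$.

Let $\varphi_1,\dots,\varphi_n$ be orthonormal eigenvectors of the symmetric matrix $K$, with eigenvalues $\lambda_k\ge0$. The corresponding eigenvalues of $S_\alpha$,

$$h_k(\alpha)=\frac1{1+\alpha\lambda_k}\in[0,1],$$

are continuous and nonincreasing on $[0,\infty]$. With $\mathbf f=(f(X_1),\dots,f(X_n))^\top$, put

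$$Z_k=\frac{\langle\mathbf Y,\varphi_k\rangle}{\sigma}=\theta_k+\xi_k,\qquad\theta_k=\frac{\langle\mathbf f,\varphi_k\rangle}{\sigma}.$$

By (1), $\xi=(\xi_1,\dots,\xi_n)$ is a standard Gaussian vector. Since $f$ is fixed and $\varphi_k$ may be replaced by $-\varphi_k$, we assume that $\theta_k\le0$ for all $k$.

We often omit the argument $\alpha$. The error in the $k$th coordinate is

$$d_k=h_kZ_k-\theta_k=h_k\xi_k+b_k,\qquad\text{where } b_k=(1-h_k)|\theta_k|.$$

Define the loss, the residual sum of squares, the trace, and the centered criterion by

$$L=\sum_{k=1}^n d_k^2,\qquad Q=\sum_{k=1}^n(1-h_k)^2Z_k^2,\qquad T=\sum_{k=1}^nh_k,\qquad U=Q+2T-\|\xi\|^2 .$$

Then $\hat\alpha$ minimizes $U$, and for any fixed or data-driven $\tilde\alpha$,

$$R(\hat f_{\tilde\alpha},f)=\frac{\sigma^2}{n}\,\mathbf EL(\tilde\alpha). \tag{7}$$

Since $(1-h_k)Z_k=\xi_k-d_k$, we have

$$L-U=2\sum_{k=1}^n(\xi_kd_k-h_k). \tag{8}$$

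In particular, $\mathbf EU(\alpha)=\mathbf EL(\alpha)$ for every nonrandom $\alpha$.

### 2.2. Ordered likelihood ratios

Vectors in $\mathbb R^n$ are compared coordinatewise, and monotonicity refers to this order. We write $[x]_+=\max(x,0)$.

**Lemma 1.** *Let $\eta$ and $\eta(\alpha)$, $\alpha\in[0,\infty]$, be random vectors in $\mathbb R^n$ on one probability space. Assume that the paths $\alpha\mapsto\eta(\alpha)$ are all nondecreasing or all nonincreasing. Suppose that the law of $\eta(\alpha)$ has density $e^{\ell_\alpha}$ with respect to the law of $\eta$, where $\ell_\alpha(y)$ is continuous in $\alpha$ and nondecreasing in $y\in\mathbb R^n$. Then*

$$\mathbf E\sup_\alpha[\ell_\alpha(\eta)]_+\le1 .$$

*Proof.* By continuity and monotone convergence, it suffices to treat finitely many points $\alpha_1,\dots,\alpha_N$. Number them so that $\eta(\alpha_1)\le\dots\le\eta(\alpha_N)$. Fix $x>0$ and let

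$$\tau(y)=\min\{j:\ell_{\alpha_j}(y)>x\},\qquad\min\emptyset=\infty .$$

The function $\tau$ is nonincreasing in $y$. So the map $j\mapsto\tau(\eta(\alpha_j))$ is nonincreasing and has at most one fixed point. In other words, the events $\{\tau(\eta(\alpha_j))=j\}$ are disjoint. Therefore

$$e^x\,\mathbf P\Big\{\max_j\ell_{\alpha_j}(\eta)>x\Big\}\le\sum_{j=1}^N\mathbf E\,e^{\ell_{\alpha_j}(\eta)}\mathbf 1\{\tau(\eta)=j\}=\sum_{j=1}^N\mathbf P\{\tau(\eta(\alpha_j))=j\}\le1 .$$

Multiplying by $e^{-x}$ and integrating over $x>0$ proves the lemma. $\square$

### 2.3. Two examples

We apply Lemma 1 to shifts and to dilations of the noise.

**Lemma 2.** *Let $a:[0,\infty]\to[0,\infty)^n$ be nonrandom, continuous, and either nondecreasing or nonincreasing. Then*

$$\mathbf E\sup_\alpha\Big[\sum_{k=1}^n\big(2a_k\xi_k-a_k^2\big)\Big]_+\le2 \tag{9}$$

*and*

$$\mathbf E\sup_\alpha\Big[\sum_{k=1}^n\big((1-e^{-a_k})\xi_k^2-a_k\big)\Big]_+\le2 . \tag{10}$$

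*Proof.* For (9), take $\eta_k=\xi_k$ and $\eta_k(\alpha)=\xi_k+a_k(\alpha)$. The ratio of the Gaussian densities gives

$$\ell_\alpha(y)=\frac12\sum_{k=1}^n\big(2a_ky_k-a_k^2\big).$$

For (10), take $\eta_k=\xi_k^2$ and $\eta_k(\alpha)=e^{a_k(\alpha)}\xi_k^2$. The density of $e^{a_k}\xi_k^2$ at $t>0$ is $(2\pi te^{a_k})^{-1/2}\exp(-te^{-a_k}/2)$, so

$$\ell_\alpha(y)=\frac12\sum_{k=1}^n\big((1-e^{-a_k})y_k-a_k\big).$$

In both cases $\eta(\alpha)$ inherits the monotonicity of $a$, and $\ell_\alpha$ is nondecreasing in $y$ because $a_k\ge0$. Thus Lemma 1 applies. $\square$

### 2.4. Proof of Theorem 1

Both theorems follow from one bound on the remainder

$$\Delta_\gamma=\sup_\alpha\big[(1-\gamma)L(\alpha)-U(\alpha)\big]_+ .$$

**Lemma 3.** *For every $\gamma\in(0,1]$, we have $\mathbf E\Delta_\gamma\le6/\gamma$.*

*Proof.* Put

$$u_k=\gamma h_k,\qquad v_k=\gamma(1-u_k)b_k=\gamma(1-\gamma h_k)(1-h_k)|\theta_k|.$$

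These functions of $\alpha$ are continuous and nonnegative. All the $u_k$ are nonincreasing and all the $v_k$ are nondecreasing. Using (8) and substituting $\gamma d_k=u_k\xi_k+\gamma b_k$, we obtain

$$\begin{aligned}
\gamma\big[(1-\gamma)L-U\big]&=\sum_{k=1}^n\big(2\gamma d_k\xi_k-\gamma^2d_k^2-2u_k\big)\\
&=2\sum_{k=1}^n\Big(\Big(u_k-\frac{u_k^2}2\Big)\xi_k^2-u_k\Big)+\sum_{k=1}^n\big(2v_k\xi_k-\gamma^2b_k^2\big)\\
&\le2\sum_{k=1}^n\big((1-e^{-u_k})\xi_k^2-u_k\big)+\sum_{k=1}^n\big(2v_k\xi_k-v_k^2\big).
\end{aligned}$$

The last step uses $u-u^2/2\le1-e^{-u}$ for $u\ge0$, and $0\le v_k\le\gamma b_k$. Now (10) with $a=u$ and (9) with $a=v$ give $\gamma\,\mathbf E\Delta_\gamma\le2\cdot2+2=6$. $\square$

*Proof of Theorem 1.* Since $\hat\alpha$ minimizes $U$, for every nonrandom $\alpha$

$$(1-\gamma)L(\hat\alpha)\le U(\hat\alpha)+\Delta_\gamma\le U(\alpha)+\Delta_\gamma .$$

Taking expectations gives $(1-\gamma)\mathbf EL(\hat\alpha)\le\mathbf EL(\alpha)+6/\gamma$. By (7), minimizing over $\alpha$ yields (5). $\square$

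### 2.5. Proof of Theorem 2

The parameter $\hat\alpha_G$ minimizes over $\mathcal A$ the function

$$V=\frac{Q}{(1-T/n)^2}-\|\xi\|^2 .$$

We first compare $U$ with $V$. On $\mathcal A$ we have $T\le\sqrt n<n$. Also $-U\le\Delta_1$, and hence

$$n-Q=n-\|\xi\|^2+2T-U\le\big[n-\|\xi\|^2\big]_++2\sqrt n+\Delta_1 .$$

Since $(1-x)^{-2}\ge1+2x$ on $[0,1)$, it follows that everywhere on $\mathcal A$

$$U-V\le\frac{2T}{n}(n-Q)\le\rho,\qquad\text{where }\ \rho=4+\frac2{\sqrt n}\Big(\big[n-\|\xi\|^2\big]_++\Delta_1\Big). \tag{11}$$

The variable $n-\|\xi\|^2$ has mean zero and variance $2n$. The mean of its positive part is half the mean of its absolute value, so it is at most $\sqrt{n/2}$. By Lemma 3 with $\gamma=1$, and because $n\ge2$,

$$\mathbf E\rho\le4+\sqrt2+\frac{12}{\sqrt n}<14 . \tag{12}$$

Now fix a nonrandom $\alpha\in\mathcal A$. The identity $\mathbf EU=\mathbf EL$ gives $\mathbf EQ=\mathbf EL+n-2T$, so

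$$\mathbf EV(\alpha)=\frac{\mathbf EL(\alpha)-T^2/n}{(1-T/n)^2}\le\Big(1-\frac1{\sqrt n}\Big)^{-2}\mathbf EL(\alpha). \tag{13}$$

By (11) and the definition of $\hat\alpha_G$,

$$(1-\gamma)L(\hat\alpha_G)\le U(\hat\alpha_G)+\Delta_\gamma\le V(\hat\alpha_G)+\rho+\Delta_\gamma\le V(\alpha)+\rho+\Delta_\gamma .$$

Taking expectations and using (12), (13), and Lemma 3, we get

$$(1-\gamma)\,\mathbf EL(\hat\alpha_G)\le\Big(1-\frac1{\sqrt n}\Big)^{-2}\mathbf EL(\alpha)+14+\frac6\gamma .$$

Since $14+6/\gamma\le20/\gamma$, minimizing over $\alpha\in\mathcal A$ and using (7) proves (6). $\square$

**Remark 3.** The link between Lemma 1 and [14] is as follows. In the notation of the proof of the lemma, put $M_j=e^{\ell_{\alpha_j}(\eta)}$. If $g$ is bounded, measurable, and nondecreasing, then $g(M_1,\dots,M_j)=G(\eta)$ for a nondecreasing function $G$. Consequently

$$\mathbf E\,(M_{j+1}-M_j)\,g(M_1,\dots,M_j)=\mathbf EG(\eta(\alpha_{j+1}))-\mathbf EG(\eta(\alpha_j))\ge0,$$

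which is the defining property of a demimartingale.
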